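\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of Acceleration for\\ Non-Euclidean Star-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Star-convex functions are a non-convex class on which first-order methods can be accelerated. Lezane, Langer and Koolen showed this for functions that are weakly smooth in an arbitrary norm, using mirror descent with a binary search. We give a short, self-contained proof of their convergence theorem, for the same algorithm and the same tuning. The proof adds three inequalities and telescopes one potential. It uses no dual norm and never differentiates the norm. The same potential bounds the iterates, and one application of smoothness bounds the length of the binary search, so the oracle complexity follows too. The argument also improves the dependence on the star-convexity parameter, covers the smooth case without an extra assumption, and removes the logarithm from the error bound when the horizon is known.
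\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient method \cite{N83} minimizes smooth convex functions at the optimal rate. The method extends to H\"older continuous gradients and to non-Euclidean norms \cite{NN85,AGJ}, and for $p$-norms the resulting rates are essentially optimal \cite{GN}.

Star-convexity \cite{NP}, and its relaxation with a parameter $\tau$ \cite{HMR}, asks for a convexity inequality only in the direction of one minimizer. Hinder, Sidford and Sohoni \cite{HSS} showed that this suffices for acceleration in the smooth Euclidean case, if the momentum is chosen by binary search. Lezane, Langer and Koolen \cite{LLK} extended the result to weak smoothness in any norm.

The proof in \cite{LLK} goes through the subgradients of powers of the norm and their dual norms. To count oracle calls, it also locates stationary points along the search segment and solves a nonlinear recursion for the growth of the iterates. We show that these steps can be dropped. Our proof of the convergence theorem is Appendix~\ref{app:conv}, and it relies on no outside result.

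\textbf{Notation.} We write $\|\cdot\|$ for a norm on $\mathbb R^d$ and $\langle\cdot,\cdot\rangle$ for the standard inner product. Constants hidden by $\mathcal O_{q,\kappa}$ depend only on $q$ and $\kappa$, and $\log_2^+x=\log_2\max\{1,x\}$. References to \cite{LLK}, including remarks on its text, concern the arXiv version of February 2025. Our theorems and corollaries carry the same numbers as their counterparts there.

\subsection{Literature review}

The first accelerated methods for $\tau$-star-convex functions minimize exactly over a subspace \cite{GGK} or a segment \cite{NGGD}. The binary search of \cite{HSS} replaces this minimization by logarithmically many queries. For smooth functions in the Euclidean norm, Fu, Xu and Wilson \cite{FXW} give a Lyapunov analysis with Bregman divergences, Wang and Wibisono \cite{WW} avoid the search by randomization, and Mart\'inez-Rubio \cite{MR} treats constraints. We know of no proof other than \cite{LLK} in the generality considered here.

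Our one-round estimate is assembled from known ideas. Testing the proximal step against a rescaled mirror step is standard in convex optimization \cite{N05,AO}. The closest version is in the proof of Proposition~4.9 of d'Aspremont, Guzm\'an and Jaggi \cite{AGJ}. The search condition, and its combination with star-convexity, come from \cite{HSS}. Trading a H\"older remainder for a higher power plus a constant is the inexact gradient technique of \cite{DGN,AGJ}. Potentials that combine a function gap with a divergence are used in \cite{FXW}, among many others. Our treatment of the search resembles the classical termination argument for bracketing line searches \cite{Lem}. The algorithm and the tuning in Theorem~\ref{thm:main} are due to \cite{LLK}.

\subsection{Our contributions}

\textbf{Convergence from homogeneity.} We observe that the comparison argument of the convex case survives the binary search. There, the rescaling factor is tied to the momentum parameter. On $\mathbb R^d$ every comparison point is feasible, so the two can be chosen independently. This step then needs only homogeneity of the norm.

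\textbf{One potential for the rate and the iterates.} We weight the Bregman divergence by $e^{s/t}$, where $s$ is the exponent in the step size schedule. The potential then telescopes for every $s\in(0,2]$. This includes $s<1$, where the summation step of \cite{LLK} does not apply as written. A spare term in the same inequality bounds the iterates.

\textbf{Binary search from its bracket.} We apply smoothness to the two ends of the current bracket and find that the bracket cannot be short. We do not need to identify any acceptable point in advance.

Table~\ref{tab} compares the two proofs. We do not revisit the lower bound for the search in \cite{LLK}, which plays no part in the upper bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.37\textwidth}p{0.31\textwidth}}
\toprule
Step & Proof in \cite{LLK} & This paper\\
\midrule
Linking the two updates & Subgradients of $\|\cdot\|^q$, dual norm identities, Young's inequality & Two values of one function, \eqref{eq:compare}\\[2pt]
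Summation & A weight inequality that needs $s\ge1$ & $1+x\le e^x$\\[2pt]
Iterates & Nonlinear recursion & Read off from the potential\\[2pt]
Binary search & Stationary point, continuity estimate for the derivative, interval of acceptable points & One smoothness inequality\\[2pt]
Case $q=\kappa=2$ & Separate proof, extra assumption on $\nabla\psi$ & Same lemma\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the algorithm and its convergence theorem, and Section~\ref{sec:search} treats the binary search. Section~\ref{sec:summary} derives the oracle complexity, and Section~\ref{sec:concl} lists remaining questions. The appendices contain the complete proofs.

\section{Problem setting and preliminaries}\label{sec:setting}

The goal is to minimize a continuously differentiable function $F$ over $\mathbb R^d$. One oracle call at $x$ returns $F(x)$ and $\nabla F(x)$.

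\subsection{Definitions}

\begin{definition}[Star-convexity]
Let $\tau>0$. The function $F$ is \emph{$\tau$-star-convex} if it has a minimizer $x_\star$, with value $F_\star$, such that
\[
F(x)-F_\star\le\tau\langle\nabla F(x),x-x_\star\rangle\qquad\text{for all }x.
\]
\end{definition}

\begin{definition}[Bregman divergence]
For continuously differentiable $f$, put $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.
\end{definition}

\begin{definition}[Weak smoothness]
Let $L>0$ and $1<\kappa\le2$. We call $F$ \emph{$(L,\kappa)$-weakly smooth} if $|D_F(x,y)|\le\frac L\kappa\|x-y\|^\kappa$ for all $x,y$.
\end{definition}

\begin{definition}[Uniform convexity]
Let $\mu>0$ and $q\ge2$. We call a continuously differentiable $\psi$ \emph{$(\mu,q)$-uniformly convex} if $D_\psi(x,y)\ge\frac\mu q\|x-y\|^q$ for all $x,y$.
\end{definition}

The following fact serves only to simplify the dependence on $\tau$ in our bounds.

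\begin{fact}\label{fact:tau}
If a non-constant $F$ is $\tau$-star-convex and $(L,\kappa)$-weakly smooth, then $\tau\ge1/\kappa\ge1/2$.
\end{fact}

For constant $F$, the error is zero and each search below stops at its first query. We therefore assume that $F$ is not constant.

\section{Main results}\label{sec:main}

\begin{assumption}\label{ass}
The objective $F$ is $\tau$-star-convex and $(L,\kappa)$-weakly smooth, and $\psi:\mathbb R^d\to\mathbb R$ is $(\mu,q)$-uniformly convex for the same norm.
\end{assumption}

\begin{example}[$p$-norms]\label{ex:p}
Let $1<p<\infty$ and $q=\max\{2,p\}$. Then $\psi=\frac1q\|\cdot\|_p^q$ is $(\mu,q)$-uniformly convex for $\|\cdot\|_p$. One may take $\mu=p-1$ for $p\le2$ \cite{BCL}, and $\mu=2^{2-p}$ for $p\ge2$ (apply \cite[Lemma~4]{N08} to each coordinate).
\end{example}

Algorithm~\ref{alg:main} is the method of \cite{LLK}. In round $t$ it looks for a point $x_t^{md}$ satisfying
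\begin{equation}\label{eq:search}
\langle\nabla F(x_t^{md}),x_t^{md}-x_t\rangle+C_t\big(F(x_t^{md})-F(x_t^{ag})\big)\le\epsilon_t.
\end{equation}
It then takes a mirror step and a proximal step. Both subproblems have continuous coercive objectives, so minimizers exist. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Accelerated mirror descent with binary search \cite{LLK}}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_1=x_1^{ag}$, horizon $T$, parameters $(C_t,\epsilon_t,\alpha_t,\eta_t)_{t\ge1}$
\For{$t=1,\dots,T$}
\State Use Algorithm~\ref{alg:search} to find $x_t^{md}$ on the segment $[x_t,x_t^{ag}]$ satisfying \eqref{eq:search}
\State $x_{t+1}\in\arg\min_x\{\eta_t\langle\nabla F(x_t^{md}),x\rangle+D_\psi(x,x_t)\}$
\State $x_{t+1}^{ag}\in\arg\min_x\{\alpha_t\langle\nabla F(x_t^{md}),x\rangle+\frac\mu q\|x-x_t^{md}\|^q\}$
\EndFor
\State \Return $x_{T+1}^{ag}$
\end{algorithmic}
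\end{algorithm}

\subsection{Convergence result}

Given a scale $\alpha>0$ and an exponent $s\in(0,2]$, we set
\begin{equation}\label{eq:tuning}
w_t=\frac{t}{\tau s},\qquad
\eta_t=\alpha\,t^{s-\kappa}w_t^{\kappa-1},\qquad
\alpha_t=\frac{\eta_t}{w_t^{q-1}},\qquad
C_t=w_t-\frac1\tau.
\end{equation}
The exponent of the accelerated rate is
\[
\sigma=\frac{\kappa q+\kappa-q}{q}\in(0,2].
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $\kappa<q$, and let $\alpha>0$. Run Algorithm~\ref{alg:main} with the tuning \eqref{eq:tuning} for $s=\sigma$, and with
\[
\epsilon_t=\frac{q-\kappa}{q\kappa}\cdot\frac{K}{t\eta_t},
\qquad\text{where}\quad
K=\alpha L\Big(\frac{\alpha L}{\mu}\Big)^{\frac{\kappa}{q-\kappa}}.
\]
Then for every $T\ge1$,
\[
F(x_{T+1}^{ag})-F_\star=\mathcal O_{q,\kappa}\left(\frac{L\tau^\kappa}{T^\sigma}\left(\frac{D_\psi(x_\star,x_1)}{\alpha L}+\Big(\frac{\alpha L}{\mu}\Big)^{\frac\kappa{q-\kappa}}(1+\log T)\right)\right).
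\]
\end{theorem}

Theorem~3.1 of \cite{LLK} has $\tau^q$ in place of $\tau^\kappa$. It follows from the bound above, because $\tau^\kappa\le2^{q-\kappa}\tau^q$ by Fact~\ref{fact:tau}.

\textit{Matching the parameters.} With $\beta=q-\sigma$, the tuning reads
\[
\alpha_t=(\tau\sigma)^{q-\kappa}\frac{\alpha}{t^\beta},\qquad
\eta_t=\alpha_t\Big(\frac t{\tau\sigma}\Big)^{q-1},\qquad
C_t=\Big(\frac{\eta_t}{\alpha_t}\Big)^{\frac1{q-1}}-\frac1\tau.
\]
These are the definitions in \cite{LLK}. The tolerance $\epsilon_t$ also agrees, since their constant $M^{1/r}$ equals $(q-\kappa)/(q\kappa)$. Their statement goes on to expand $C_t$ as $(\sigma t-1)/\tau$, a misprint for $(t/\sigma-1)/\tau$. We follow the definition, as their proof does.

\textit{Choosing $\alpha$.} Substituting the following value makes both coefficients in the inner bracket $\mathcal O_{q,\kappa}(B^{\kappa/q})$.

\begin{corollary}\label{cor:alpha}
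Let $B>0$ satisfy $D_\psi(x_\star,x_1)\le\mu B$. With $\alpha=\frac\mu L\big(\frac{(q-\kappa)B}{\kappa}\big)^{(q-\kappa)/q}$, Theorem~\ref{thm:main} gives
\[
F(x_{T+1}^{ag})-F_\star=\mathcal O_{q,\kappa}\Big(L\tau^\kappa B^{\kappa/q}\,\frac{1+\log T}{T^\sigma}\Big).
\]
\end{corollary}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

From now on we abbreviate
\begin{gather*}
\Delta_t=F(x_t^{ag})-F_\star,\qquad D_t=D_\psi(x_\star,x_t),\qquad \nu=\frac{\mu}{2q},\\
A_t=\eta_tw_t=\frac{\alpha\,t^s}{(\tau s)^\kappa},\qquad u_t=w_t\,(x_{t+1}^{ag}-x_t^{md}).
\end{gather*}
Both the rate and the bound on the iterates come from one lemma.

\begin{lemma}\label{lem:pot}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg:main} with the tuning \eqref{eq:tuning} and any tolerances $\epsilon_t>0$. Suppose that $\delta_1,\dots,\delta_T$ satisfy
\begin{equation}\label{eq:delta}
\frac{\alpha L}{\kappa}\,t^{s-\kappa}r^\kappa+\eta_t\epsilon_t\le\nu r^q+\delta_t\qquad\text{for all }r\ge0.
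\end{equation}
Then for $1\le t\le T$,
\[
A_{t+1}\Delta_{t+1}+D_{t+1}+\nu\|u_t\|^q\le S:=\big(e^s+(\tau s)^{-\kappa}\big)\Big(D_1+\sum_{j=1}^T\delta_j\Big).
\]
\end{lemma}

By homogeneity, $u_t$ minimizes $\eta_t\langle\nabla F(x_t^{md}),u\rangle+\frac\mu q\|u\|^q$. The mirror step bounds this minimum from above, and smoothness bounds it from below. Together with star-convexity and \eqref{eq:search}, this gives
\begin{equation}\label{eq:round}
A_t\Delta_{t+1}+D_{t+1}+\nu\|u_t\|^q\le\Big(1-\frac st\Big)A_t\Delta_t+D_t+\delta_t.
\end{equation}
After multiplication by $e^{s/t}$, this inequality telescopes and proves the lemma. For $s=\sigma$ one may take $\delta_t$ of order $K/t$, which gives the theorem.

The summation in \cite{LLK} uses $(1-\sigma/t)A_t\le A_{t-1}$ instead. That inequality fails when $\sigma<1$, for example when $q=2$ and $\kappa<4/3$. The factor $e^{s/t}$ handles all exponents at once.

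\section{Binary search for H\"older smooth functions}\label{sec:search}

Fix a round $t$ and put
\[
h(\lambda)=F\big(\lambda x_t^{ag}+(1-\lambda)x_t\big)-F(x_t^{ag}).
\]
We say that $\lambda$ is \emph{accepted} if $\lambda h'(\lambda)+C_th(\lambda)\le\epsilon_t$, and \emph{rejected} otherwise. Acceptance is exactly \eqref{eq:search} for $x_t^{md}=\lambda x_t^{ag}+(1-\lambda)x_t$. Algorithm~\ref{alg:search} is the search of \cite{LLK}, with the factor $\lambda$ restored in the loop test of their pseudocode.

\begin{algorithm}[ht]
\caption{Binary search \cite{HSS,LLK}}\label{alg:search}
\begin{algorithmic}[1]
\State If $1$ is accepted, return $1$. Otherwise, if $0$ is accepted, return $0$.
\State $[a,b]\gets[0,1]$
\Loop
\State $\lambda\gets(a+b)/2$. If $\lambda$ is accepted, return $\lambda$.
\State If $h(\lambda)>0$, set $a\gets\lambda$. Otherwise set $b\gets\lambda$.
\EndLoop
\end{algorithmic}
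\end{algorithm}

\begin{theorem}\label{thm:search}
Let $F$ be $(L,\kappa)$-weakly smooth, $C_t\ge0$ and $\epsilon_t>0$. Algorithm~\ref{alg:search} returns an accepted point after at most
\[
3+\frac1{\kappa-1}\log_2^+\frac{L\|x_t^{ag}-x_t\|^\kappa}{\kappa\epsilon_t}
\]
oracle calls.
\end{theorem}

Unlike the bound in \cite{LLK}, this one does not depend on $C_t$. The tuning \eqref{eq:tuning} has $C_t\ge0$ for $t\ge2$, because $s\le2$. For $t=1$ the endpoints coincide, so $h=0$ and $\lambda=1$ is accepted. Hence Algorithm~\ref{alg:main} is well defined.

\subsection{Growth of the iterates}

To use Theorem~\ref{thm:search} we must bound the length of the segment. Lemma~\ref{lem:pot} already controls both $x_t$ and the proximal displacement, so the triangle inequality suffices.

\begin{theorem}\label{thm:iter}
In the setting of Lemma~\ref{lem:pot}, let $R_T=(S/\nu)^{1/q}$. For $1\le t\le T+1$,
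\[
\|x_t-x_\star\|\le R_T,\qquad
\|x_t^{ag}-x_\star\|\le R_T\Big(1+\tau s\sum_{j=1}^{t-1}\frac1j\Big).
\]
\end{theorem}

For the tuning of Theorem~\ref{thm:main}, these bounds are polylogarithmic in $T$. The corresponding bound in \cite{LLK} is polynomial.

\section{Summary}\label{sec:summary}

We can now count oracle calls. Part (i) below concerns the tuning of \cite{LLK}. Part (ii) spreads the error evenly over a known horizon, as \cite{AGJ} do for convex functions.

\begin{corollary}\label{cor:oracle}
Let Assumption~\ref{ass} hold, and let $B>0$ satisfy $D_\psi(x_\star,x_1)\le\mu B$. With either tuning below, $T$ rounds of Algorithm~\ref{alg:main} use $\mathcal O_{q,\kappa}(T\log(2+\tau T))$ oracle calls.
\begin{itemize}
\item[(i)] For $\kappa<q$, the tuning of Corollary~\ref{cor:alpha}, which has the error stated there.
\item[(ii)] For $\kappa\le q$, including $q=\kappa=2$, the tuning \eqref{eq:tuning} with
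\[
s=\kappa,\qquad \alpha=\frac{\kappa\nu}{L}\Big(\frac BT\Big)^{1-\kappa/q},\qquad\epsilon_t=\frac{\mu B}{T\eta_t}.
\]
Its error is $F(x_{T+1}^{ag})-F_\star=\mathcal O_{q,\kappa}(L\tau^\kappa B^{\kappa/q}/T^\sigma)$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:p}
Let $1<p<\infty$. Let $F$ be $\tau$-star-convex and $(L,\kappa)$-weakly smooth for $\|\cdot\|_p$, and suppose that $\|x_1\|_p,\|x_\star\|_p\le R$ with $R>0$. Then Algorithm~\ref{alg:main} can be tuned to reach error at most $\epsilon$ within $\mathcal O_{p,\kappa}(N\log(2+\tau N))$ oracle calls, where
\[
N=1+\Big(\frac{L\tau^\kappa R^\kappa}{\epsilon}\Big)^{1/\sigma},\qquad
\frac1\sigma=\begin{cases}\dfrac2{3\kappa-2}&\text{if }p\le2,\\[8pt]\dfrac p{\kappa p+\kappa-p}&\text{if }p>2.\end{cases}
\]
\end{corollary}

Corollary~5.2 of \cite{LLK} has $\tau^{\max\{2,p\}}$ in place of $\tau^\kappa$, and a squared logarithm. In both derivations $B=2R^q/\mu$, so the constant depends on $p$ through $\mu$ even when $p\le2$.

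\section{Conclusion and future research}\label{sec:concl}

The accelerated rate for weakly smooth star-convex functions follows from homogeneity of the norm, the search condition and one potential. With a known horizon, the only remaining logarithm is the cost of the search. Randomization removes it in the smooth Euclidean case \cite{WW}. We do not know whether a deterministic method can avoid it.

Our comparison point $x_t^{md}+(x_{t+1}-x_t)/w_t$ may lie outside a given convex set, so the proof does not cover constraints. It would be interesting to extend the constrained result of \cite{MR} to the present setting.

\appendix

\section{Convergence proof of Theorem~\ref{thm:main}}\label{app:conv}

The first two steps prove Lemma~\ref{lem:pot}, and the third deduces the theorem.

\subsection{One round}

Fix $t$. Write $y=x_t^{md}$, $g=\nabla F(y)$ and
\[
m(u)=\eta_t\langle g,u\rangle+\frac\mu q\|u\|^q.
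\]
In the proximal step, substitute $x=y+u/w_t$ and multiply the objective by $w_t^q$. Since $\alpha_tw_t^{q-1}=\eta_t$, the result is $m(u)$ plus a constant. So $u_t$ minimizes $m$, and uniform convexity gives
\begin{equation}\label{eq:compare}
\begin{aligned}
m(u_t)\le m(x_{t+1}-x_t)&\le\eta_t\langle g,x_{t+1}-x_t\rangle+D_\psi(x_{t+1},x_t)\\
&=\eta_t\langle g,x_\star-x_t\rangle+D_t-D_{t+1}.
\end{aligned}
\end{equation}
For the equality, expand the divergences to get
\[
D_t-D_{t+1}-D_\psi(x_{t+1},x_t)=\langle\nabla\psi(x_t)-\nabla\psi(x_{t+1}),\,x_{t+1}-x_\star\rangle,
\]
and use $\nabla\psi(x_t)-\nabla\psi(x_{t+1})=\eta_tg$, the optimality condition of the mirror step.

Next, recall that $A_t=\eta_tw_t=\alpha t^{s-\kappa}w_t^\kappa$ and $\mu/q=2\nu$. Weak smoothness and \eqref{eq:delta} give
\begin{equation}\label{eq:smooth}
\begin{aligned}
A_t\big(F(x_{t+1}^{ag})-F(y)\big)&\le\eta_t\langle g,u_t\rangle+\frac{\alpha L}\kappa t^{s-\kappa}\|u_t\|^\kappa\\
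&\le m(u_t)-\nu\|u_t\|^q+\delta_t-\eta_t\epsilon_t.
\end{aligned}
\end{equation}

Finally, split $x_\star-x_t=(x_\star-y)+(y-x_t)$. Apply star-convexity to the first part and \eqref{eq:search} to the second. Since $\eta_t/\tau=(s/t)A_t$ and $\eta_tC_t=(1-s/t)A_t$,
\begin{equation}\label{eq:star}
\begin{aligned}
\eta_t\langle g,x_\star-x_t\rangle&\le-\frac{\eta_t}\tau\big(F(y)-F_\star\big)+\eta_tC_t\big(F(x_t^{ag})-F(y)\big)+\eta_t\epsilon_t\\
&=\Big(1-\frac st\Big)A_t\Delta_t-A_t\big(F(y)-F_\star\big)+\eta_t\epsilon_t.
\end{aligned}
\end{equation}
The sum of \eqref{eq:compare}, \eqref{eq:smooth} and \eqref{eq:star} is \eqref{eq:round}.

\subsection{Summing the rounds}

Define $\Phi_t=A_t\Delta_t+e^{s/t}D_t$. The numbers $\Delta_t$, $D_t$ and $\delta_t$ are non-negative, the last by \eqref{eq:delta} at $r=0$. From $1+x\le e^x$ we get
\[
e^{s/t}(1-s/t)\le1,\qquad e^{s/t}A_t\ge(1+1/t)^sA_t=A_{t+1}.
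\]
Also $1\le e^{s/(t+1)}\le e^{s/t}\le e^s$. Multiplying \eqref{eq:round} by $e^{s/t}$ therefore yields
\[
\Phi_{t+1}+\nu\|u_t\|^q\le\Phi_t+e^s\delta_t.
\]
By induction, the left side is at most $\Phi_1+e^s\sum_{j\le t}\delta_j$. To bound $\Phi_1$, use $\nabla F(x_\star)=0$, weak smoothness and \eqref{eq:delta} at $t=1$:
\[
\alpha\Delta_1\le\frac{\alpha L}\kappa\|x_1-x_\star\|^\kappa\le\nu\|x_1-x_\star\|^q+\delta_1\le D_1+\delta_1.
\]
Thus $\Phi_1\le(\tau s)^{-\kappa}(D_1+\delta_1)+e^sD_1$, and Lemma~\ref{lem:pot} follows.\qed

\subsection{Inserting the tuning}

Divide the bound of Lemma~\ref{lem:pot} at $t=T$ by $A_{T+1}$:
\begin{equation}\label{eq:rate}
\Delta_{T+1}\le\frac{1+e^s(\tau s)^\kappa}{\alpha T^s}\Big(D_1+\sum_{t=1}^T\delta_t\Big).
\end{equation}
To find $\delta_t$, we use that for $r\ge0$ and $z>0$,
\begin{equation}\label{eq:max}
z^{q-\kappa}r^\kappa\le\max\{r,z\}^q\le r^q+z^q.
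\end{equation}
Take $s=\sigma$ and $z_t=\big(\frac{\alpha L}{\kappa\nu}\big)^{1/(q-\kappa)}t^{-1/q}$. Since $\sigma-\kappa=-(q-\kappa)/q$, we have $\frac{\alpha L}\kappa t^{\sigma-\kappa}=\nu z_t^{q-\kappa}$. By \eqref{eq:max}, condition \eqref{eq:delta} holds with
\[
\delta_t=\nu z_t^q+\eta_t\epsilon_t=\left(\frac1\kappa\Big(\frac{2q}\kappa\Big)^{\frac\kappa{q-\kappa}}+\frac{q-\kappa}{q\kappa}\right)\frac Kt.
\]
Insert this in \eqref{eq:rate}. We have $\sum_{t\le T}1/t\le1+\log T$, and $1\le4\tau^\kappa$ by Fact~\ref{fact:tau}. This proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Fact~\ref{fact:tau}]
Choose $v$ such that $f(r)=F(x_\star+rv)-F_\star$ has $f(1)>0$. Star-convexity gives $f(r)\le\tau rf'(r)$, so $r^{-1/\tau}f(r)$ is non-decreasing for $r>0$. Hence $f(1)r^{1/\tau}\le f(r)\le\frac L\kappa\|v\|^\kappa r^\kappa$ for all $r\ge1$, which forces $1/\tau\le\kappa$.
\end{proof}

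\section{Proof for bounded iterates}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
We have $\nu\|x_t-x_\star\|^q\le D_t\le S$, by Lemma~\ref{lem:pot} for $t\ge2$ and by the definition of $S$ for $t=1$. This proves the first bound. The lemma also gives $\|u_t\|\le R_T$. Since $x_{t+1}^{ag}=x_t^{md}+u_t/w_t$ and $x_t^{md}\in[x_t,x_t^{ag}]$,
\[
\|x_{t+1}^{ag}-x_\star\|\le\max\{R_T,\|x_t^{ag}-x_\star\|\}+\frac{\tau s}tR_T.
\]
The second bound follows by induction from $x_1^{ag}=x_1$.
\end{proof}

\section{Proof for binary search}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Suppose that $1$ and $0$ are both rejected, as otherwise we are done. At the start of every pass through the loop,
\[
h(a)>0\ge h(b)\qquad\text{and}\qquad b\text{ is rejected}.
\]
This holds initially because $C_th(0)>\epsilon_t$ and $h(1)=0$, and each update preserves it.

Since $b$ is rejected and $C_th(b)\le0$, we have $bh'(b)>\epsilon_t$, and so $h'(b)>\epsilon_t$. With $\rho=\|x_t^{ag}-x_t\|$, weak smoothness gives
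\[
0<h(a)-h(b)\le-\epsilon_t(b-a)+\frac L\kappa\rho^\kappa(b-a)^\kappa.
\]
In the $n$th pass $b-a=2^{1-n}$, so this pass can occur only if $2^{(n-1)(\kappa-1)}<L\rho^\kappa/(\kappa\epsilon_t)$. Each pass costs one oracle call, and the two endpoints cost one each.
\end{proof}

\section{Proofs of the oracle bounds}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
For tuning (ii), put $z=(B/T)^{1/q}$. Then $\frac{\alpha L}\kappa t^{s-\kappa}=\nu z^{q-\kappa}$, so by \eqref{eq:max} condition \eqref{eq:delta} holds with $\delta_t=2\mu B/T$. Hence $D_1+\sum_t\delta_t\le3\mu B$, and \eqref{eq:rate} gives
\[
\Delta_{T+1}=\mathcal O_{q,\kappa}\Big(\frac{\tau^\kappa\mu B}{\alpha T^\kappa}\Big)=\mathcal O_{q,\kappa}\Big(\frac{L\tau^\kappa B^{\kappa/q}}{T^\sigma}\Big).
\]

We now count calls. For tuning (i), $K=\mu B(q-\kappa)/\kappa$. Since $\tau\ge1/2$, both tunings therefore satisfy, for $t\le T$,
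\[
S=\mathcal O_{q,\kappa}(\mu BT),\qquad \frac1{\eta_t\epsilon_t}=\mathcal O_{q,\kappa}\Big(\frac T{\mu B}\Big).
\]
Theorem~\ref{thm:iter} gives $\|x_t^{ag}-x_t\|\le(2+2\tau T)R_T\le6\tau TR_T$. At $r=R_T$, the right side of \eqref{eq:delta} is at most $2S$. Multiplying that inequality by $w_t^{\kappa-1}$ gives $\eta_tLR_T^\kappa/\kappa\le2Sw_t^{\kappa-1}$. Hence
\[
\frac{L\|x_t^{ag}-x_t\|^\kappa}{\kappa\epsilon_t}\le(6\tau T)^\kappa\,w_t^{\kappa-1}\,\frac{2S}{\eta_t\epsilon_t}=\mathcal O_{q,\kappa}(\tau T^5).
\]
The first search costs one call, and by Theorem~\ref{thm:search} each later one costs $\mathcal O_{q,\kappa}(\log(2+\tau T))$. The two updates reuse the gradient at the accepted point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:p}]
Take $\psi$, $q$ and $\mu$ from Example~\ref{ex:p}. We have $\langle\nabla\psi(x_1),x_1\rangle=\|x_1\|_p^q$, and H\"older's inequality gives $|\langle\nabla\psi(x_1),x_\star\rangle|\le\|x_1\|_p^{q-1}\|x_\star\|_p$. Therefore
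\[
D_\psi(x_\star,x_1)\le\frac1qR^q+\Big(1-\frac1q\Big)R^q+R^q=2R^q.
\]
Apply Corollary~\ref{cor:oracle}(ii) with $B=2R^q/\mu$. The error is $\mathcal O_{p,\kappa}(L\tau^\kappa R^\kappa/T^\sigma)$, which is at most $\epsilon$ for some $T=\mathcal O_{p,\kappa}(N)$. The same corollary gives the number of calls.
\end{proof}

\end{document}
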